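\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Convergence of greedy dictionary optimization]{A Short Convergence Proof for Greedy Minimization of Smooth Elliptic Functionals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a functional on a Banach space that attains its minimum, is elliptic of order $s\le 2$, and has a derivative that is Lipschitz on bounded sets. We give a short, self-contained proof that every greedy sequence over a symmetric cone with dense span converges in norm to the minimizer. This is the convergence theorem of Bern\'a and Falc\'o. The proof adds up one elementary inequality over the previous steps and uses the divergence of the harmonic series. The rate $O(m^{-1})$ stated alongside that theorem is false in general. Two more short arguments show that convergence is geometric when the cone is norming, and that otherwise it can be made arbitrarily slow by translating the functional.
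\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Several numerical methods for high-dimensional partial differential equations build the solution one term at a time. Each term is taken from a fixed family, such as low-rank tensors in the Proper Generalized Decomposition (PGD), or neural networks of a given size. Bern\'a and Falc\'o \cite{BF} treat these methods together as ways of solving
\begin{equation}\label{main}
\min_{u\in\X}\E(u),
\end{equation}
where $\E$ is a smooth elliptic functional on a reflexive Banach space $\X$. A typical example is $\E(u)=\int_\Omega(\frac12|\nabla u|^2+\frac14u^4)-\langle\varphi,u\rangle$ on $H^1_0(\Omega)$, with $\Omega\subset\R^3$ bounded. Given a dictionary $\D\subset\X$, which is a union of lines through the origin with dense span, the greedy algorithm is:
\begin{enumerate}
\item start from $u_0=0$;
\item for $m\ge0$, let $u_{m+1}$ be a minimizer of $\E$ on $u_m+\D$.
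\end{enumerate}
Two results are stated in \cite{BF}: the iterates converge to the solution $u^*$ (Theorem~4.2 there), and $\E(u_m)-\E(u^*)=O(m^{-1})$ (Theorem~4.3 there). We work under the hypotheses used in \cite{BF}, recalled as (A) and (B) in Section~\ref{sec:prelim}, and have two objectives.
\begin{enumerate}
\item[(S1)] We prove the convergence theorem directly from the definitions (Theorem~\ref{th:conv}).
\item[(S2)] We show that the rate theorem is false as stated (Example~\ref{ex:slow}), and give a short proof of the statement that replaces it (Theorem~\ref{th:rate}).
\end{enumerate}

For the squared distance in a Hilbert space, convergence is due to Jones \cite{Jones}. Canc\`es, Ehrlacher and Leli\`evre \cite{CEL} proved it for strongly convex functionals and rank-one tensors, and Falc\'o and Nouy \cite{FN} extended their result to tensor Banach spaces. The proof in \cite{BF} continues this line of work. It bounds $\E'(u_m)$ on $\D$ in terms of the length of the next step. It then shows by weak compactness that $\E'(u_m)\rightharpoonup0$, and by H\"older's inequality that $\langle\E'(u_m),u_m\rangle\to0$ along a subsequence. A second approach appears in the work of Zhang and Yu on boosting \cite{ZY} and, for prescribed coefficients, in Temlyakov \cite[Section~3]{Tem}. There one compares $u_m$ with a fixed combination of dictionary elements, keeps track of the $\ell^1$ norm of the coefficients, and solves a recursion for the error. The recent analysis of Berasategui, Bern\'a and Falc\'o \cite{BBF} obtains rates under the stronger assumption that $\D$ is norming.

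We borrow three things from this literature: the square summability of the steps, the comparison with a fixed $v\in\spn\D$, and Jones's idea of looking at times when the algorithm makes unusually little progress. The simplification lies in how they are combined. We write $u_m-v$ as a sum of elements of $\D$, test the optimality of $u_{m+1}$ against \emph{the same small multiple of each summand}, and add. The resulting inequality \eqref{key} bounds $\E(u_m)-\E(v)$ directly. The estimate of the derivative by the step length, the compactness argument, H\"older's inequality and the recursion all become unnecessary.

Sections~\ref{sec:prelim} and~\ref{sec:dict} fix the assumptions on $\E$ and $\D$. Section~\ref{sec:greedy} carries out (S1) and (S2), and Section~\ref{sec:concl} comments on the scope of the argument. Appendix~\ref{app}, which is not used in the proofs, shows that the Lipschitz condition has to be understood on bounded sets.

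\section{Preliminary definitions and results}\label{sec:prelim}

Throughout, $\X$ is a real Banach space with dual $(\X^*,\|\cdot\|_*)$, and $\E:\X\to\R$ is Fr\'echet differentiable. The two hypotheses are:
\begin{itemize}
\item[(A)] $\E':\X\to\X^*$ is Lipschitz on every bounded set;
\item[(B)] for some $\alpha>0$ and $1<s\le2$,
\[
\langle\E'(x)-\E'(y),x-y\rangle\ge\alpha\|x-y\|^s\qquad(x,y\in\X).
\]
\end{itemize}

\begin{remark}
In \cite{BF}, condition (A) is called local Lipschitz continuity. It is applied there in the form above, with a Lipschitz constant on a ball containing all the iterates (see the proof of \cite[Lemma~A.1(c)]{BF}). This is also the form stated in \cite{CEL,BBF}. If one only asks for a Lipschitz constant near each point, the convergence theorem is false, by Proposition~\ref{prop:local}.
\end{remark}

The only preliminary fact we need is the standard inequality
\begin{equation}\label{convex}
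\E(y)-\E(x)\ge\langle\E'(x),y-x\rangle+\frac{\alpha}{s}\|y-x\|^s\qquad(x,y\in\X).
\end{equation}
Indeed, with $h=y-x$, condition (B) gives
\[
\E(y)-\E(x)-\langle\E'(x),h\rangle=\int_0^1\langle\E'(x+\tau h)-\E'(x),h\rangle\,d\tau\ge\alpha\|h\|^s\int_0^1\tau^{s-1}\,d\tau .
\]

\section{Universal and norming dictionaries}\label{sec:dict}

\begin{defn}
By a \emph{cone} we mean a non-empty set $\D\subset\X$ with $\R\D\subset\D$. Following \cite{BF}, a \emph{universal dictionary} is a cone with dense span that has the form $\R\mathcal K$, with $\mathcal K$ closed and bounded.
\end{defn}

Note that each element of the span of a cone is a finite sum of elements of the cone. The next notion, taken from \cite{BBF}, is needed only for (S2).

\begin{defn}
A cone $\D$ is \emph{norming} if there is $\kappa>0$ such that
\[
\sup\{\langle\varphi,z\rangle:z\in\D,\ \|z\|\le1\}\ge\kappa\|\varphi\|_*\qquad(\varphi\in\X^*).
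\]
\end{defn}

For example, the union of the coordinate axes in $\ell^2$ is a weakly closed universal dictionary. It is not norming, as the unit vectors $n^{-1/2}(e_1+\dots+e_n)$ show.

\section{Convergence of greedy sequences}\label{sec:greedy}

\begin{defn}
A \emph{greedy sequence} for $\E$ over a cone $\D$ is a sequence $(u_m)_{m\ge0}$ such that $u_0=0$ and, for all $m\ge0$,
\[
u_{m+1}\in u_m+\D,\qquad \E(u_{m+1})\le\E(u_m+z)\quad\text{for every }z\in\D.
\]
\end{defn}

As in \cite{BF}, the results concern an arbitrary greedy sequence. When $\X$ is reflexive and $\D$ is weakly sequentially closed, the direct method provides both $u^*$ and a greedy sequence, since $\E$ is continuous and, by \eqref{convex}, convex and coercive.

Our main result contains \cite[Theorem~4.2]{BF}.

\begin{theorem}\label{th:conv}
Let $\D$ be a cone with dense span in a Banach space $\X$, for instance a universal dictionary. Let $\E$ satisfy {\rm(A)} and {\rm(B)}, and let $u^*$ solve \eqref{main}. Then every greedy sequence satisfies
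\[
\E(u_m)\to\E(u^*)\qquad\text{and}\qquad\|u_m-u^*\|\to0.
\]
\end{theorem}

The second result replaces \cite[Theorem~4.3]{BF}. For the squared distance in a Hilbert space, this dichotomy is due to Borodin and Kopeck\'a \cite[Theorem~1]{BK}, in a sharper form. Part (a) is essentially \cite[Theorem~3.8(ii)]{BBF}, and our proof of (b) adapts the idea of \cite{BK}.

\begin{theorem}\label{th:rate}
Assume the hypotheses of Theorem~\ref{th:conv}.
\begin{enumerate}
\item[(a)] If $\D$ is norming, then every greedy sequence satisfies $\E(u_m)-\E(u^*)=O(q^m)$ for some $q\in(0,1)$. In particular, the rate $O(m^{-1})$ holds.
\item[(b)] If $\D$ is not norming and $0<\varepsilon_m\to0$, then there is a translate $\F=\E(\cdot-f)$, $f\in\X$, for which no greedy sequence satisfies $\F(u_m)-\min\F=O(\varepsilon_m)$.
\end{enumerate}
\end{theorem}

\subsubsection*{Proof of Theorem~\ref{th:conv}}
For $m\ge0$ put
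\[
z_m=u_{m+1}-u_m\in\D,\qquad d_m=\E(u_m)-\E(u_{m+1}).
\]
Since $u_{m+1}$ minimizes $\E$ on $u_m+\R z_m$, we have $\langle\E'(u_{m+1}),z_m\rangle=0$. Also $\E'(u^*)=0$. So \eqref{convex} gives
\begin{equation}\label{steps}
\frac\alpha s\|z_m\|^s\le d_m,\qquad\frac\alpha s\|u_m-u^*\|^s\le\E(u_m)-\E(u^*).
\end{equation}
Thus $\E(u_m)$ decreases to a limit $\E_\infty\ge\E(u^*)$, the sequence $(u_m)$ is bounded, and $\sum d_m<\infty$. As $s\le2$, also $\sum\|z_m\|^2<\infty$.

Fix $v\in\spn\D$ and write $-v=z_{-n}+\dots+z_{-1}$ with all terms in $\D$. Then
\[
u_m-v=\sum_{k=-n}^{m-1}z_k,\qquad S:=\sum_{k\ge-n}\|z_k\|^2<\infty .
\]
Let $R\ge1$ bound all $\|u_m\|$ and $\|z_k\|$, and let $L$ be a Lipschitz constant of $\E'$ on $\{\|x\|\le2R\}$. Take $z\in\D$ with $\|z\|\le R$, and $0<t\le1$. By \eqref{convex} and the optimality of $u_{m+1}$,
\[
t\langle\E'(u_m-tz),z\rangle\le\E(u_m)-\E(u_m-tz)\le d_m,
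\]
and therefore
\begin{equation}\label{test}
\langle\E'(u_m),z\rangle\le\frac{d_m}{t}+Lt\|z\|^2 .
\end{equation}
Adding \eqref{test} over $z=z_{-n},\dots,z_{m-1}$ and using \eqref{convex} again, we get
\begin{equation}\label{key}
\E(u_m)-\E(v)\le\langle\E'(u_m),u_m-v\rangle\le\frac{(m+n)\,d_m}{t}+LSt .
\end{equation}

Since $\sum d_m$ converges and the harmonic series diverges, $\liminf_m(m+n)d_m=0$. So \eqref{key} gives $\E_\infty-\E(v)\le LSt$ for every $t\in(0,1]$, that is, $\E_\infty\le\E(v)$. Letting $v\to u^*$ within $\spn\D$ yields $\E_\infty=\E(u^*)$, and then $u_m\to u^*$ by \eqref{steps}. \qed

\medskip

This completes (S1). Before proving Theorem~\ref{th:rate}, we give an explicit counterexample to the rate stated in \cite{BF}.

\begin{example}\label{ex:slow}
Let $\X=\ell^2$, let $\D$ be the union of the coordinate axes, and let $\E(u)=\frac12\|u-u^*\|^2$ with $u^*=\sum_{k\ge1}k^{-3/4}e_k$. All the hypotheses of \cite[Theorem~4.3]{BF} hold. Each greedy step removes the largest coordinate of the residual, so
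\[
\E(u_m)-\E(u^*)=\frac12\sum_{k>m}k^{-3/2}\ge(m+1)^{-1/2},
\]
which is not $O(m^{-1})$. The gap in \cite{BF} is that the bound $\mu\langle\E'(u_m),w\rangle\le\mu\|\E'(u_m)\|_*$, for a unit vector $w$, is used with $\mu<0$.
\end{example}

\subsubsection*{Proof of Theorem~\ref{th:rate}}
\textbf{(a)} Put $\lambda_m=\E(u_m)-\E(u^*)$. For large $m$ we have $d_m<1$ and $\|u_m-u^*\|\le1$. In \eqref{test}, take the supremum over $z\in\D$ with $\|z\|\le1$ and let $t\downarrow\sqrt{d_m}$. This gives $\kappa\|\E'(u_m)\|_*\le(1+L)\sqrt{d_m}$. By \eqref{convex}, \eqref{steps} and $s\le 2$,
\[
\lambda_m^2\le\|\E'(u_m)\|_*^2\,\|u_m-u^*\|^2\le\frac{(1+L)^2}{\kappa^2}\,d_m\cdot\frac s\alpha\,\lambda_m .
\]
Hence $\lambda_m\le Cd_m=C(\lambda_m-\lambda_{m+1})$ for a constant $C>1$ and all large $m$. The claim follows with $q=1-1/C$.

\textbf{(b)} Put $\delta_m=\varepsilon_m^{1/s}$. As $\D$ is not norming, for $m\ge1$ there is $\varphi_m\in\X^*$ with $\|\varphi_m\|_*=1$ and $|\langle\varphi_m,z\rangle|\le\delta_m\|z\|/m$ for all $z\in\D$. By the uniform boundedness principle, there is $x\in\X$ such that $\langle\varphi_m,x\rangle/\delta_m$ is unbounded. The translate $\F=\E(\cdot+u^*-x)$ satisfies (A) and (B) and has minimizer $x$.

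Let $(u_m)$ be greedy for $\F$. By \eqref{steps}, $u_m$ is a sum of $m$ uniformly bounded elements of $\D$, so $\langle\varphi_m,u_m\rangle=O(\delta_m)$. If $\F(u_m)-\F(x)=O(\varepsilon_m)$, then \eqref{steps} also gives $\|u_m-x\|=O(\delta_m)$. Hence $\langle\varphi_m,x\rangle=O(\delta_m)$, a contradiction. \qed

\section{Conclusions and final remarks}\label{sec:concl}

Inequality \eqref{key} explains why the algorithm converges. If the energies stayed a fixed amount above $\E(v)$, then step $m$ would gain at least a constant times $1/(m+n)$, and the total gain would be infinite. Reflexivity of $\X$ and closedness of $\D$ matter only for the existence of minimizers. In the proof of Theorem~\ref{th:conv}, the condition $s\le2$ is used once, to obtain $S<\infty$. We make no claim for $s>2$.

For a weakly closed universal dictionary in a reflexive space, Theorem~\ref{th:rate} shows that the rate $O(m^{-1})$ holds for all translates of a functional satisfying (A) and (B) exactly when the dictionary is norming. The rate can fail for the PGD as well. Example~\ref{ex:slow} carries over to rank-one tensors in the Hilbert tensor product $\ell^2\otimes\ell^2$, with $u^*=\sum_k k^{-3/4}e_k\otimes e_k$, because each step removes the leading term of the singular value decomposition of the residual.

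\appendix

\section{A Lipschitz constant near each point is not enough}\label{app}

Livshits \cite{Liv} showed that greedy minimization of a smooth norm can diverge. The following example is in the same spirit and satisfies (B).

\begin{prop}\label{prop:local}
There are a Hilbert space $\X$, a weakly sequentially closed universal dictionary $\D$, and a Fr\'echet differentiable $\E$ satisfying {\rm(B)}, such that $\E'$ is Lipschitz on a neighbourhood of each point and some greedy sequence does not converge in norm.
\end{prop}

\begin{proof}
We build a divergent sequence of exact line searches for $\frac12\|x\|^2$, and then add penalties that block the competing directions.

\emph{The sequence.} Move along the quarter circles joining $e_1,e_2,e_3,\dots$ in $\ell^2$ with steps of arc length $1/m$. This gives unit vectors $\gamma_m$, $m\ge1$, whose supports tend to infinity and which satisfy $\|\gamma_m-\gamma_{m-1}\|\le1/m$. Put $\rho_m=1+1/m$ and $h_1=1$, and define $h_m>0$ for $m\ge2$ by
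\[
h_m^2=\rho_m(\rho_{m-1}-\rho_m)-\tfrac12\|\gamma_m-\gamma_{m-1}\|^2 .
\]
The first term on the right lies in $[m^{-2},3m^{-2}]$, so $1/(2m)\le h_m\le2/m$. In $H=\ell^2\oplus\ell^2\oplus\R$ let $x_m=(\gamma_m,h_me_m,\rho_m)$. This sequence does not converge in norm. The choice of $h_m$ says that $x_m\perp x_m-x_{m-1}$, so $\|x_m\|$ is strictly decreasing.

\emph{The dictionary.} For $k\ge1$ write
\[
p_k=\frac{x_{k+1}-x_k}{\|x_{k+1}-x_k\|}=(a_k,b_k,c_k),\qquad\D=\bigcup_{k\ge1}\R p_k,\qquad\X=\overline{\spn\D}.
\]
We have $1/(2k)\le\|x_{k+1}-x_k\|\le5/k$. So the two non-zero coordinates of $b_k$, in positions $k$ and $k+1$, have opposite signs and modulus at least $1/20$. Moreover $c_k\to0$ and the supports of $a_k$ and $b_k$ tend to infinity, so $p_k\rightharpoonup0$. It follows that $\{p_k\}$ is closed and bounded and that $\D$ is weakly sequentially closed.

\emph{The penalties.} With $a_0=0$ and $w_j^-=\max(-w_j,0)$, define
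\begin{align*}
\tau_{m,j}&=\frac1m+|\langle\gamma_m,a_j\rangle|+|\langle\gamma_m,a_{j-1}\rangle|,\\
\psi_m(y,w,r)&=\langle\gamma_m,y\rangle-1+20\sup_{j\ge1}\tau_{m,j}w_j^-,\qquad (y,w,r)\in H.
\end{align*}
Here $0<\tau_{m,j}\le3$, and $\tau_{m,j}\to0$ as $m\to\infty$ for each $j$. Thus the $\psi_m$ are convex and $61$-Lipschitz, and they tend pointwise to $-1$. The closed convex sets $C_m=\{\psi_m\le0\}$ contain every $x_i$, and each point of $H$ has a neighbourhood contained in all but finitely many of them. For constants $K_m>0$, put
\[
\F(x)=\tfrac12\|x\|^2+\sum_{m\ge1}K_m\dist(x,C_m)^2 .
\]
The sum is locally finite, and the squared distance to a closed convex subset of a Hilbert space is convex with Lipschitz gradient. So $\F$ satisfies (B) with $\alpha=1$ and $s=2$, and $\F'$ is Lipschitz near each point. Also $\F(x_i)=\frac12\|x_i\|^2$ for all $i$.

\emph{The sequence is greedy.} We choose $K_m$ so that $\F(x_m+tp_k)\ge\F(x_{m+1})$ for all $k\ge1$ and $t\in\R$. If $k\in\{m-1,m\}$, this holds for any choice, because $x_{k+1}$ is the point of least norm on $x_m+\R p_k$. For any other $k$, the middle component of $x_m+tp_k$ has a coordinate at most $-|t|/20$ in position $k$ or $k+1$. Hence
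\[
\psi_m(x_m+tp_k)\ge t\langle\gamma_m,a_k\rangle+\Big(\frac1m+|\langle\gamma_m,a_k\rangle|\Big)|t|\ge\frac{|t|}{m}.
\]
So $\dist(x_m+tp_k,C_m)\ge|t|/(61m)$, and
\[
\F(x_m+tp_k)\ge\frac{\|x_m\|^2}{2}-\|x_m\|\,|t|+\frac{K_mt^2}{(61m)^2}\ge\frac{\|x_m\|^2}{2}-\frac{(61m\|x_m\|)^2}{4K_m}.
\]
For $K_m$ large, the right-hand side is at least $\frac12\|x_{m+1}\|^2=\F(x_{m+1})$. Therefore $u_m=x_{m+1}-x_1$ is a divergent greedy sequence for $\E(u)=\F(x_1+u)$, $u\in\X$.
\end{proof}

\end{document}
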